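\documentclass[10pt,conference,letterpaper]{IEEEtran}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]

\def\SK{\text{SK}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\BF{\mathsf{F}}
\def\BK{\mathsf{K}}
\def\bb{\mathbf{b}}
\def\br{\mathbf{r}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\F{\mathbb{F}_2}
\def\Ixm{I(X_{\mathcal{M}})}

\title{A Counting Proof of the Upper Bound on the\\ Communication Complexity of SK Generation\\ for Hypergraphical Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mukherjee, Chan, Kashyap and Zhou used a linear program to bound $R_{\SK}$, the least rate of public communication with which a hypergraphical source yields a secret key (SK) of maximum rate. Their proof rests on multiterminal Slepian--Wolf coding, on privacy amplification, and on a theorem about submodular functions that supplies the rates of the individual terminals. We give a self-contained proof in the same setting, namely finite alphabets and no helpers. One union bound, applied directly to the partition formula for SK capacity, produces a binary linear code whose syndrome the terminals can announce. The key is the position of the source bits within their coset. No rates have to be allocated in advance. The argument also shows that, with $m\ge2$ terminals, $R_{\SK}$ is at most $m-2$ times the SK capacity, a bound which those authors proved for graphs.
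\end{abstract}

\section{Introduction}\label{sec:intro}

In the source model of Csisz\'ar and Narayan \cite{CN04}, $m$ terminals with correlated observations talk over a public channel in order to agree on a secret key (SK). The largest rate of such a key is the \emph{SK capacity}, and the least rate of communication that attains it is the \emph{communication complexity} $R_{\SK}$. This paper concerns \emph{hypergraphical sources}. These consist of independent random variables, one per hyperedge, each seen by the terminals in its hyperedge.

The main result of Mukherjee, Chan, Kashyap and Zhou \cite[Theorem~1]{MCKZ16} is an upper bound on $R_{\SK}$ for these sources, given by a linear program. Following the decremental approach of \cite{CAZ16}, they discard as much randomness as the SK capacity permits, and make every terminal omniscient about the rest. Their conjecture that the bound is tight was settled for graphs in \cite{CMKZ17}, and a proof for hypergraphs is given by Chan in \cite{Chan19}, with the same scheme for achievability.

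The derivation in \cite{MCKZ16} is brief because it calls on three general results. The first is the multiterminal Slepian--Wolf theorem, which turns a feasible vector of rates into a communication for omniscience \cite[Proposition~1]{CN04}. The second is the extraction of an SK from omniscience \cite[Theorem~1]{CN04}. The third is the theorem of Chan and Zheng \cite{CZ10,Chan15}, which says that some feasible rate vector leaves a key rate equal to a minimum over partitions of the terminals. It is this last result that makes the linear program feasible. It is proved by Dilworth truncation or, in the recent work of Pathegama and Bhattacharya \cite{PB26}, by linear programming duality, uncrossing and perturbation.

Our contribution is a proof that uses none of these results. After converting the observations to bits, we choose a single random linear code whose dimension is the desired key length. A union bound, whose exponent is the partition formula itself, shows that for some such code the parity checks are spanned by checks that individual terminals can evaluate. Announcing a basis of these checks is the whole protocol. The rates of the terminals are read off afterwards, which proves that the linear program is feasible. The same code gives a proof in a few lines of the bound for graphs in \cite[Theorem~3]{MCKZ16}, and extends it to hypergraphs.

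The closest earlier argument is that of Nitinawarat and Narayan \cite[Theorem~1]{NN10}. For uniform bits on the edges of a graph, they replace the first two results above by random linear communication and a key that indexes a coset. We extract the key as they do. Their union bound is comparable to ours in length, but it takes a feasible rate vector as its input, so a separate combinatorial theorem is needed to reach the partition formula. Choosing the code at random, instead of the transmissions, lets one count do both jobs. Syndromes of a single code were used for SK generation by Ye and Narayan \cite{YN12}, and Li and Gastpar \cite{LG17} build cooperative data exchange schemes from an MDS code with support constraints.

The count borrows from the theory of list decoding. There the partition condition is called \emph{weak partition connectivity} \cite{GLSTW21}. The property that we require of the code is full rank of a \emph{reduced intersection matrix}, which is established for random codes over large enough fields in \cite{AGGLZ}. The device of partitioning a list of vectors along a chain of subspaces comes from Chen and Zhang \cite{ChZ24}. The link between generic subspaces and minima over partitions goes back to Lov\'asz \cite{Lov77}, and the conversion to uniform bits is that of Elias \cite{Elias72}. We prove what we need of each of these ideas.

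Section~\ref{sec:prelims} fixes the model and notation. Section~\ref{sec:ub} states and proves the two bounds, and Section~\ref{sec:conc} comments on the scope of the method. The conversion to bits is carried out in the Appendix.

\section{Preliminaries}\label{sec:prelims}

Logarithms are to base 2. Let $\cM=\{1,\ldots,m\}$, $m\ge2$, be the set of terminals, and let $\cE$ be a family of non-empty subsets of $\cM$, the \emph{hyperedges}. Let $\xi_e$, $e\in\cE$, be independent random variables with arbitrary distributions on finite alphabets, and with entropies $\bw(e)=H(\xi_e)>0$. The \emph{hypergraphical source} $X_\cM$ has components $X_i=(\xi_e: e\ni i)$, and terminal $i$ holds $n$ i.i.d.\ copies $X_i^n$ of $X_i$. We put $X_A=(X_i:i\in A)$, and we abbreviate sums as $\bx(\cE)=\sum_{e\in\cE}\bx(e)$ and $\br(B)=\sum_{i\in B}r_i$.

For a partition $\cP$ of $\cM$, let $\kappa_\cP(e)$ be the number of cells that meet $e$. For a non-negative vector $\bx$ indexed by $\cE$, set
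\begin{equation}
J(\bx)\triangleq\min_{\cP:\,|\cP|\ge2}\ \frac{1}{|\cP|-1}\sum_{e\in\cE}\bx(e)\bigl(\kappa_\cP(e)-1\bigr).
\label{eq:J}
\end{equation}
The function $J$ is continuous, non-decreasing and positively homogeneous. Since $\sum_{A\in\cP}H(X_A)=\sum_e\bw(e)\kappa_\cP(e)$, the \emph{multivariate mutual information}
$$
\Ixm\triangleq\min_{\cP:\,|\cP|\ge2}\frac{\sum_{A\in\cP}H(X_A)-H(X_\cM)}{|\cP|-1}
$$
is equal to $J(\bw)$.

A \emph{communication} $\BF$ is a finite sequence of public messages, each a function of its sender's observations and of the earlier messages. Its range is denoted by $\cF$. It is \emph{non-interactive} if each message depends on its sender's observations alone. The following definition combines Definitions~1--3 of \cite{MCKZ16}.

\begin{definition}\label{def:RSK}
A rate $R\ge0$ is \emph{achievable} if, for every $\epsilon>0$ and all large $n$, there are a communication $\BF$ and a function $\BK$ of $X_\cM^n$ with the following properties. Each terminal $i$ forms an estimate of $\BK$ from $(X_i^n,\BF)$, all the estimates are correct with probability at least $1-\epsilon$, and
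\begin{gather*}
I(\BK;\BF)\le\epsilon,\qquad \tfrac1nH(\BK)\ge\Ixm-\epsilon,\\
\tfrac1n\log|\cF|\le R+\epsilon.
\end{gather*}
The infimum of the achievable rates is $R_{\SK}$.
\end{definition}

As in \cite{MCKZ16}, the target key rate in this definition is $\Ixm$. No larger key rate is possible \cite[Example~4]{CN04}, but we shall not need that fact.

\section{Upper Bound on $R_{\SK}$}\label{sec:ub}

A \emph{fractional packing} is a vector $\bx$ with $0\le\bx\le\bw$. Following \cite{MCKZ16}, let $\Gamma$ be the set of fractional packings for which some $\br\in\mathbb{R}^m$ satisfies
\begin{gather}
\br(B)\ge\sum_{e\subseteq B}\bx(e)\quad\text{for all } B\subsetneq\cM,\label{eq:g1}\\
\bx(\cE)-\br(\cM)=\Ixm.\label{eq:g2}
\end{gather}
The bound to be proved is the following.

\begin{theorem}[{\cite[Theorem~1]{MCKZ16}}]\label{th:ub}
Let $X_\cM$ be a hypergraphical source with finite alphabets and $m\ge2$. The linear program $\min_{\bx\in\Gamma}\bx(\cE)$ has an optimal solution $\bx^*$, and
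$$
R_{\SK}\le\sum_{e\in\cE}\bx^*(e)-\Ixm.
$$
\end{theorem}

We first treat hyperedges that carry bits. Let $T$ be a set of $N$ \emph{positions}, each assigned to one hyperedge, and let $\bb(e)$ be the number assigned to $e$. Terminal $i$ sees the set $T_i$ of positions whose hyperedge contains $i$. The sets $T_i$ cover $T$.

\begin{definition}\label{def:rigid}
Let $c:\F^k\to\F^T$ be linear. A tuple $(u_1,\ldots,u_m)$ of vectors in $\F^k$ is \emph{consistent} if $c(u_i)$ and $c(u_j)$ agree on $T_i\cap T_j$ for all $i,j$. The map $c$ is \emph{rigid} if every consistent tuple has $u_1=\cdots=u_m$.
\end{definition}

Subtracting $u_1$ from every entry preserves consistency, so it is enough to test tuples with $u_1=0$. Our first lemma finds a rigid map, and the second turns it into a protocol.

\begin{lemma}\label{lem:count}
A rigid map exists for $k=\max\{0,\lfloor J(\bb)\rfloor-m\}$.
\end{lemma}

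\begin{IEEEproof}
The case $k=0$ is trivial, so assume $J(\bb)\ge k+m$. Put $c(u)=(g_t\cdot u)_{t\in T}$, where the $g_t$ are independent and uniform on $\F^k$.

Fix a tuple with $u_1=0$ whose span has dimension $d\ge1$, and choose a basis $v_1,\ldots,v_d$ of the span from among its entries. Let the \emph{level} of terminal $i$ be the least $\ell\ge0$ with $u_i\in\operatorname{span}(v_1,\ldots,v_\ell)$. Each of the levels $0,\ldots,d$ occurs, so the levels define a partition $\cP$ with $d+1$ cells.

In a hyperedge $e$ with $\kappa_\cP(e)=s$, pick terminals $i_1,\ldots,i_s$ of strictly increasing levels. The $s-1$ differences $u_{i_2}-u_{i_1},\ldots,u_{i_s}-u_{i_1}$ are linearly independent, because their last non-zero coordinates in the chosen basis are in distinct places. Consistency at a position $t$ of $e$ requires $g_t$ to be orthogonal to all of them, an event of probability $2^{-(s-1)}$. By \eqref{eq:J}, the tuple is therefore consistent with probability at most
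$$
2^{-\sum_e\bb(e)(\kappa_\cP(e)-1)}\le2^{-dJ(\bb)}\le2^{-d(k+m)}.
$$
A tuple of this kind is specified by $d$ basis vectors and the coordinates of $u_2,\ldots,u_m$, so there are at most $2^{d(k+m-1)}$ of them. Hence $c$ fails to be rigid with probability at most $\sum_{d=1}^{m-1}2^{-d}<1$.
\end{IEEEproof}

\begin{lemma}\label{lem:protocol}
Let $c:\F^k\to\F^T$ be rigid, and suppose that each terminal $i$ holds the restriction of a word $U\in\F^T$ to $T_i$. There are a non-interactive communication $\BF\in\F^{N-k}$ and a function $\BK\in\F^k$ of $U$ such that
\begin{itemize}
\item[(i)] $U\mapsto(\BF,\BK)$ is a bijection onto $\F^{N-k}\times\F^k$;
\item[(ii)] each terminal can compute $\BK$ from its bits and $\BF$;
\item[(iii)] the terminals in any $B\subsetneq\cM$ together send at least $\sum_{e\subseteq B}\bb(e)$ bits.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
If $c(u)$ vanishes on $T_i$, then the tuple with $u$ in place $i$ and $0$ elsewhere is consistent, so $u=0$. Thus
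\begin{equation}
u\mapsto c(u)|_{T_i}\ \text{ is injective for every } i.\label{eq:inj}
\end{equation}
In particular, the code $C=c(\F^k)$ has dimension $k$.

Call a parity check of $C$ \emph{local} if its support lies within one $T_i$. The checks supported in $T_i$ are exactly the checks of the restricted code $C|_{T_i}$. So a word $z$ that passes all local checks agrees on each $T_i$ with some codeword $c(u_i)$. These $u_i$ are consistent, hence equal, and so $z\in C$. It follows that the local checks span $C^\perp$.

Choose a basis of $C^\perp$ made of $N-k$ local checks. For each of them, one terminal that sees its support announces its value at $U$. The resulting syndrome $\BF$ identifies the coset $U+C$. Fix in advance a word $z_f$ with syndrome $f$ for each $f$, and define $\BK$ by
$$
U=z_{\BF}+c(\BK).
$$
This gives (i). Terminal $i$ knows $U-z_\BF$ on $T_i$, so \eqref{eq:inj} gives (ii).

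For (iii), suppose that $z$ is supported on the positions of the hyperedges inside $B$, and passes the checks announced by $B$. It vanishes on $T_j$ for every $j\notin B$. Hence it passes the other announced checks too, so $z\in C$, and then $z=0$ by \eqref{eq:inj}. The checks announced by $B$ are thus at least as many as these positions.
\end{IEEEproof}

The remaining ingredient is a standard way of obtaining uniform bits \cite{Elias72}. A proof is included in the Appendix.

\begin{lemma}\label{lem:bits}
Let $\xi$ have a finite alphabet, and let $0\le\rho<H(\xi)$. There are sets $D_n$ with $n\Pr[\xi^n\in D_n]\to0$, and functions of $\xi^n$ with values in $\F^{\lfloor n\rho\rfloor}$ that are uniformly distributed given $\xi^n\notin D_n$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:ub}]
Let $\Gamma^*$ be the set of fractional packings with $J(\bx)=\Ixm$. It is compact and contains $\bw$. So it suffices to show that $\bx(\cE)-\Ixm$ is achievable for every $\bx\in\Gamma^*$, and that $\Gamma=\Gamma^*$.

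Fix $\bx\in\Gamma^*$ and $0<\theta<1$. Since $\theta\bx(e)<H(\xi_e)$, the terminals in $e$ can use Lemma~\ref{lem:bits} to convert $\xi_e^n$ into $\bb(e)=\lfloor n\theta\bx(e)\rfloor$ bits. Let $U$ be the word formed by all these bits, and apply Lemmas~\ref{lem:count} and~\ref{lem:protocol}. As $n\to\infty$,
\begin{equation}
\frac kn\to\theta\Ixm,\qquad\frac{N-k}{n}\to\theta\bigl(\bx(\cE)-\Ixm\bigr).\label{eq:rates}
\end{equation}
Every terminal recovers $\BK$ without error. Let $G$ be the event that no $\xi_e^n$ lies in its exceptional set $D_n$. The $\xi_e^n$ are independent, so $U$ is uniform given $G$. By (i), so is $(\BF,\BK)$. Therefore $H(\BK)\ge H(\BK|\BF)\ge H(\BK|\BF,\mathbf{1}_G)\ge k\Pr[G]$, and
$$
I(\BK;\BF)\le k-H(\BK|\BF)\le k\Pr[G^c]\to0.
$$
As $\theta$ can be taken arbitrarily close to $1$, \eqref{eq:rates} shows that $\bx(\cE)-\Ixm$ is achievable.

Next, let $s_i$ be the number of bits sent by terminal $i$ in this protocol. By (iii) and \eqref{eq:rates}, any limit point $\br$ of the bounded sequence $(s_1,\ldots,s_m)/(n\theta)$ satisfies \eqref{eq:g1} and \eqref{eq:g2}. Hence $\Gamma^*\subseteq\Gamma$.

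Finally, let $\bx\in\Gamma$ and $|\cP|\ge2$. Summing \eqref{eq:g1} over the complements of the cells of $\cP$ gives
$$
(|\cP|-1)\,\br(\cM)\ge\sum_e\bx(e)\bigl(|\cP|-\kappa_\cP(e)\bigr).
$$
By \eqref{eq:g2}, this reads $\sum_e\bx(e)(\kappa_\cP(e)-1)\ge(|\cP|-1)\Ixm$. Thus $\Ixm\le J(\bx)\le J(\bw)=\Ixm$, and $\bx\in\Gamma^*$.
\end{IEEEproof}

To illustrate Lemma~\ref{lem:protocol}, we write down a rigid map for the source of \cite[Example~III.1]{MCKZ16}.

\begin{example}
Let $m=4$. The edge $\{1,2\}$ carries two uniform bits per sample, and $\{2,3\}$, $\{3,4\}$, $\{1,4\}$ carry one each, so that $\Ixm=3/2$. Take $n=2$ and drop one bit from $\{1,2\}$, leaving $N=9$. On the four edges, in the order listed, let $c(\alpha,\beta,\gamma)$ be
$$
(\alpha,\beta,\gamma),\quad(\alpha,\beta),\quad(\beta,\gamma),\quad(\alpha,\gamma).
$$
Each of $\alpha,\beta,\gamma$ appears on the edges of a spanning tree, so $c$ is rigid. We obtain three key bits from six public bits. The communication rate is $3$, the value of the bound computed in \cite{MCKZ16}.
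\end{example}

Rigidity is a rank condition, so only a few positions are needed to ensure it. This leads to the next bound, which was proved for graphs in \cite[Theorem~3]{MCKZ16} by means of the fundamental partition.

\begin{theorem}\label{th:m2}
Every hypergraphical source with finite alphabets and $m\ge2$ satisfies
$$
R_{\SK}\le(m-2)\Ixm.
$$
\end{theorem}

\begin{IEEEproof}
Take $\bx=\bw$ in the preceding proof, and let $c$ be the rigid map found there. With $u_1=0$, consistency is a homogeneous linear system in $k(m-1)$ binary unknowns, and its only solution is zero. Each equation involves one position. Select $k(m-1)$ independent equations, and keep only the positions that they involve. The restriction of $c$ to these positions is still rigid, so Lemma~\ref{lem:protocol} gives a $k$-bit key from at most $k(m-1)-k$ public bits. The retained bits are uniform given $G$, so the estimates of $H(\BK)$ and $I(\BK;\BF)$ are unchanged. Since $k/n\to\theta\Ixm$ and $\theta<1$ is arbitrary, the bound follows.
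\end{IEEEproof}

The factor $m-2$ cannot be lowered, because graphical sources attain equality \cite[Theorem~4.4]{CMKZ17}.

\section{Concluding Remarks}\label{sec:conc}

We have derived the upper bound of \cite{MCKZ16}, together with the feasibility of its linear program, from one union bound and elementary linear algebra. The protocols are non-interactive, the terminals always agree, and the unnormalized leakage $I(\BK;\BF)$ tends to zero. The argument relies on the independence of the hyperedge variables, so it does not replace the theorems of \cite{CN04} and \cite{CZ10} for general sources. It also does not address lower bounds on $R_{\SK}$, for which we refer to \cite{MCKZ16,CMKZ17,Chan19}.

\appendix[Proof of Lemma~\ref{lem:bits}]

Let $\xi$ have distribution $p$ with support of size $a$, and put $b=\lfloor n\rho\rfloor$. The sequences of length $n$ fall into at most $(n+1)^a$ type classes, and sequences in the same class are equally likely. Cut each class into blocks of size $2^b$ and a remainder of size less than $2^b$. Map each block bijectively onto $\F^b$, and map the union $D_n$ of the remainders to $0$. The output is uniform given any block, and hence given $\xi^n\notin D_n$.

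Choose $\sigma$ with $\rho<\sigma<H(\xi)$. Since $|D_n|\le(n+1)^a2^{n\rho}$,
$$
\Pr[\xi^n\in D_n]\le(n+1)^a2^{-n(\sigma-\rho)}+\Pr\bigl[p^n(\xi^n)>2^{-n\sigma}\bigr].
$$
The first term decays exponentially. So does the second, by Hoeffding's inequality, because $-\log p^n(\xi^n)$ is a sum of $n$ bounded i.i.d.\ random variables with mean $H(\xi)>\sigma$. \hfill$\blacksquare$

\end{document}
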